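# Language Generation with Feedback: Every Query Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study language generation in the limit by deterministic generators that output one string per round and may ask membership queries. Hanneke, Karbasi, Mehrotra & Velegkas (2026) showed that generation with mistake feedback, and set-based generation with queries, are closed under countable unions and tolerate finitely many false answers. We show that both properties fail for element-based generation with queries, and we determine how many extra queries restore them.

Let $Q(n)$ and $R(n)$ bound the total number of queries in the first $n$ rounds, with $Q$ unbounded. Budget $R$ generates every collection that budget $Q$ generates if and only if $R(n)\ge Q(n)$ for all large $n$. In particular, losing one query from an infinite run can make generation impossible. Budget $R$ handles all countable unions of $Q$-generable collections if and only if $R(n)-Q(n)\to\infty$, and this condition is already necessary for adding countably many languages to one collection. The same condition is necessary and sufficient for generating every $Q$-generable collection despite one false answer.

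## 1. Introduction

How much can a single question matter to a learner that asks infinitely many? In the framework of Kleinberg & Mullainathan (2024), an adversary lists the strings of a language $K$ taken from a known collection $\mathcal L$. After each example, the generator proposes a string. It succeeds if all but finitely many of its proposals are members of $K$ that have not yet been listed. Charikar & Pabbaraju (2025) let the generator also ask, once per round, whether a string belongs to $K$.

Since finitely many errors are forgiven, one expects finitely many queries to be irrelevant. The known results agree. Bai et al. (2026) proved that a generator with finitely many queries is no stronger than one with none. Hanneke et al. (2026) studied four models, combining mistake or query feedback with element-based or set-based output. They characterized three of them by the existence of a *countable inner-cover*, and deduced that these three are closed under countable unions and unaffected by finitely many corrupted feedback bits.

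The fourth model, element-based generation with queries, is the original model of Charikar and Pabbaraju. Hanneke et al. showed that it is strictly the strongest of the four and asked for a characterization. We show that their structural results do not extend to it, because in this model every query counts.

### 1.1. Our Results and Their Implications

A generator has *budget* $Q$ if it asks at most $Q(n)$ queries during the first $n$ rounds. Unused queries may be saved for later. As in Hanneke et al. (2026), generators are deterministic, need not be computable, and may repeat an output, and collections may be uncountable.

**Informal Theorem 1.1** (Comparing budgets; see Theorem 3.1). *Let $Q$ be unbounded. Budget $R$ is at least as powerful as budget $Q$ if and only if $R(n)\ge Q(n)$ for all large $n$.*

Thus the budgets $n-1,n,n+1,\dots$ form a strict hierarchy, although the budgets $0,1,2,\dots$ all have the same power.

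**Informal Theorem 1.2** (The price of unions and lies; see Theorems 3.2 and 3.3). *Let $Q$ be unbounded. If $R(n)-Q(n)\to\infty$, then budget $R$ suffices for any countable union of $Q$-generable collections, even with finitely many false answers. Otherwise, budget $R$ fails on the union of some $Q$-generable collection with a countable collection, and it fails on some $Q$-generable collection when one answer may be false.*

These results have three consequences for the model with exactly one query per round.

**Brittleness.** Generability can be destroyed by skipping one query, by falsifying one answer, or by adding countably many languages. No constant number of extra queries repairs the last two failures (Corollary 3.4).

**No characterization by covers.** A countable inner-cover splits a collection into countably many easy pieces. No condition of this form characterizes the model, whatever "easy" is taken to mean (Corollary 3.5).

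**Mistake feedback is not redundant.** Queries alone are stronger than mistake feedback alone. We show that the two together are stronger still (Corollary 3.6).

### 1.2. Technical Overview

**A tree with no slack.** Our hard languages correspond to branches of a tree. Queries reveal the branch one level at a time, and each level supplies just enough valid strings to last until the next has been read. A generator that is one query behind therefore runs out of known strings. The difficulty is to keep it behind. It can wait for the examples to reveal the branch, or guess an answer without checking it, and saving one query would be enough.

**Decoys.** To prevent waiting, the adversary shows *decoy* strings that suggest the target is not a tree language at all. The generator must eventually react with a query. Each decoy shown is later counted among the strings supplied by some deep level, so the generator gains no lasting advantage from the rounds spent on decoys.

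**Steering without leaking.** The branch must now record which decoys were shown. The generator knows this record, and might use it to skip queries. We encode the record by a repetition code. A level with $d$ unknown bits then leaves the adversary $d+1$ interchangeable choices, and each query removes at most one of them.

**Forcing errors for free.** Making an output wrong also removes a choice, which could let the generator catch up. The adversary therefore keeps two subtrees available and watches two more queries. Either the error can be forced at no cost, or the generator wastes a query, which pays for a later error.

### 1.3. Related Work

**Feedback.** The closest work is Hanneke et al. (2026). Their separation of element-based from set-based query generation uses blocks in which a query certifies a new string, and our tree develops that idea. Our upper bound adapts their self-simulation argument, which rests on locking sequences (Blum & Blum, 1975).

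Bai et al. (2026) prove a positive result on countable unions that is often summarized as union-closedness of the query model. To our understanding, its formal statement concerns unions of collections that are non-uniformly generable *without* feedback. Corollary 3.4 shows that it cannot extend to all collections generable with queries.

Mansouri et al. (2026) characterize stable and certifiable set-based generation with queries. Butoi & Cotterell (2026) study how a bounded number of queries affects sample complexity. We know of no earlier separation between unbounded budgets that differ by a constant.

**Generation without feedback.** Hanneke et al. (2025) and Bai et al. (2026) showed that this model is not closed under unions, and Lemma A.9 uses a diagonalization in their style. Their unions have countable inner-covers, so any unbounded budget generates them. Li et al. (2026) characterize the feedback-free model by finite witnesses.

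## 2. Model and Preliminaries

**Notation.** The domain $\mathcal X$ is countably infinite and has a fixed enumeration. A *language* is an infinite subset of $\mathcal X$. An *enumeration* of $K$ is a sequence $x_1,x_2,\dots$ whose set of entries is $K$. We write $S_n=\{x_1,\dots,x_n\}$ and $[d]=\{1,\dots,d\}$.

**Definition 1** (Generation with a query budget). A *budget* is a nondecreasing function $Q:\mathbb N\to\{0,1,2,\dots\}$. In round $n$, a *$Q$-generator* receives an example $x_n$, adaptively asks membership queries, and outputs a string $z_n$. It is deterministic, and on any examples and answers it asks at most $Q(n)$ queries in rounds $1,\dots,n$.

It *generates* $\mathcal L$ if, for every $K\in\mathcal L$ and every enumeration of $K$, truthful answers lead to $z_n\in K\setminus S_n$ for all large $n$. We write $\mathrm{Gen}(Q)$ for the class of collections generated by some $Q$-generator.

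The *standard model* of Charikar & Pabbaraju (2025) and Hanneke et al. (2026) has exactly one query in each round. Its generators have budget $Q(n)=n$.

**Definition 2** (Lies). A generator generates $\mathcal L$ *with $\ell$ lies* if it meets the requirement of Definition 1 in every run with at most $\ell$ false answers. It generates $\mathcal L$ *with finitely many lies* if this holds for every $\ell$.

A *countable inner-cover* of $\mathcal L$ is a countable family of infinite sets such that each language in $\mathcal L$ includes one of them.

## 3. Our Results

**Outline of this Section.** Section 3.1 compares budgets, Section 3.2 treats unions and lies, and Section 3.3 returns to the standard model. All proofs are in Appendix A. Every lower bound holds even if the adversary never repeats an example.

### 3.1. Comparing Query Budgets

**Theorem 3.1** (Every query counts). *Let $Q,R$ be budgets with $Q$ unbounded. Then $\mathrm{Gen}(Q)\subseteq\mathrm{Gen}(R)$ if and only if $R(n)\ge Q(n)$ for all sufficiently large $n$.*

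Unboundedness is needed, since bounded budgets are equivalent to no queries (Bai et al., 2026).

### 3.2. The Price of Unions and Lies

**Theorem 3.2** (Unions). *For budgets $Q,R$ with $Q$ unbounded, the following are equivalent.*

1. *$R(n)-Q(n)\to\infty$.*
2. *Every countable union of members of $\mathrm{Gen}(Q)$ is in $\mathrm{Gen}(R)$.*
3. *$\mathcal L\cup\mathcal C\in\mathrm{Gen}(R)$ for every $\mathcal L\in\mathrm{Gen}(Q)$ and every countable collection $\mathcal C$.*

**Theorem 3.3** (Lies). *For budgets $Q,R$ with $Q$ unbounded, the following are equivalent.*

1. *$R(n)-Q(n)\to\infty$.*
2. *Every $\mathcal L\in\mathrm{Gen}(Q)$ is generated with finitely many lies by some $R$-generator.*
3. *Every $\mathcal L\in\mathrm{Gen}(Q)$ is generated with one lie by some $R$-generator.*

### 3.3. Implications for the Standard Model

**Corollary 3.4** (Brittleness). *There are collections $\mathcal L_1,\mathcal L_2$, both generable in the standard model, and a countable collection $\mathcal C$ such that:*

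1. *$\mathcal L_1\notin\mathrm{Gen}(R)$ whenever $R(n)\le n-1$ for all large $n$;*
2. *for no constant $k$ is $\mathcal L_1$ generable with one lie under budget $n+k$;*
3. *for no constant $k$ is $\mathcal L_2\cup\mathcal C$ generable under budget $n+k$.*

So in the query parts of Corollaries 3.6 and 3.8 of Hanneke et al. (2026), set-based generators cannot be replaced by element-based ones.

**Corollary 3.5** (No characterization by covers). *There is no family $\mathfrak F$ of collections such that a collection is generable in the standard model exactly when it is contained in a countable union of members of $\mathfrak F$. The same holds for $\mathrm{Gen}(Q)$, for every unbounded $Q$.*

The inner-cover condition has this form, with $\mathfrak F$ consisting of the collections $\{K:K\supseteq C\}$ for infinite $C$.

Under *mistake feedback*, the generator learns after round $n$ whether $z_n\in K\setminus S_n$.

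**Corollary 3.6** (Combining the two kinds of feedback). *Some collection is generable with one query per round together with mistake feedback, but is not generable in the standard model.*

## 4. Conclusion

For deterministic element-based generators, unbounded query budgets are ordered exactly by eventual domination. Unions and false answers cost an unbounded number of extra queries, which may grow arbitrarily slowly.

Three questions remain. First, can the standard model be characterized by finite witnesses, in the spirit of Li et al. (2026)? Second, do our lower bounds hold for randomized generators that must succeed almost surely? Third, Proposition A.1 shows that an unbounded surplus of queries also overcomes arbitrary contamination of the examples. Is it necessary for that purpose?

# A. Proofs

Section A.1 proves the upper bound. Section A.2 constructs the hard collections, and Sections A.3 and A.4 prove the lower bounds. Section A.5 deduces the results of Section 3.

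## A.1. An Unbounded Surplus Suffices

**Proposition A.1.** *Suppose $R(n)-Q(n)\to\infty$ and $\mathcal L_1,\mathcal L_2,\dots\in\mathrm{Gen}(Q)$. Some $R$-generator generates $\bigcup_i\mathcal L_i$ with finitely many lies, even if the examples are arbitrary strings.*

*Proof.* Let the $Q$-generator $\mathcal G_i$ generate $\mathcal L_i$.

**Step 1 (Plans).** A *plan* is a pair $(i,\sigma)$, where $\sigma=(e_1,\dots,e_m)$ is a nonempty finite sequence of strings. To execute it, run $\mathcal G_i$ on $\sigma$, and for $n\ge m$ feed its output in round $n$ back as the example $e_{n+1}$. Computing $e_1,\dots,e_{n+1}$ takes at most $Q(n)$ queries. The plan is *good* for $K$ if, under truthful answers, $e_1,e_2,\dots$ are distinct members of $K$.

Every $K\in\mathcal L_i$ has a good plan. Consider nonempty finite sequences of distinct members of $K$. Suppose each had an extension of the same kind, possibly itself, in whose last round $\mathcal G_i$ errs. Alternately taking such an extension and appending the least missing member of $K$ would give an enumeration with infinitely many errors. So some $\sigma$ has no such extension, and $(i,\sigma)$ is good by induction on the round.

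**Step 2 (Trying plans).** List the countably many plans so that each occurs infinitely often, and attempt them in this order. Fix integers $1\le b_p\le p$ such that every positive integer equals $b_p$ for infinitely many $p$. The $p$-th *audit* of an attempt is the query $e_{b_p}$. Put
$$g(n)=\min_{n'\ge n}\bigl(R(n')-Q(n')\bigr),$$
which is nondecreasing and tends to infinity.

Let $q_0$ be the number of queries asked before the current attempt. In round $n$, if $g(n)\le q_0$, ask nothing and output anything. Otherwise, continue the plan until $e_1,\dots,e_{n+1}$ are known, and complete the first $\min\{n,g(n)-q_0\}$ audits. The total number of queries is at most $Q(n)+g(n)\le R(n)$.

If these $n+1$ strings are distinct and every audit was answered yes, output one that is outside $S_n$. If not, output anything and start the next attempt in the next round.

**Step 3 (Correctness).** A good plan started after the last lie is never abandoned, so some attempt lasts forever. Its strings are distinct. Each is audited infinitely often, and hence lies in $K$. All sufficiently late outputs are therefore correct. ∎

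## A.2. The Hard Collections

Fix an unbounded budget $Q$ and an infinite set $\Gamma\subseteq\mathbb N$. Choose *checkpoints* $t_1<t_2<\cdots$ in $\Gamma$ such that, with $M_0=0$ and $M_j=Q(t_j)$,
$$t_{j+1}-t_j\ge10\qquad\text{and}\qquad d_j:=M_j-M_{j-1}\ge 11+j .$$

**The tree.** There are two versions. In both, $I=\{1,2,3,4\}$. In the *lit* version $J=\{5,6,7\}$, and in the *dark* version $J=\emptyset$.

A *word of level $j$* is a set $w\subseteq[d_j]$ with $|w|\le9$. In the lit version, words of odd level must also meet $J$. A *node* is a finite sequence $v=(w_1,\dots,w_m)$ in which $w_i$ is a word of level $i$. Its depth is $|v|=m$.

**The domain.** All countably infinite domains are in bijection, so we may take $\mathcal X$ to consist of the following distinct strings:

- a *decoy* $u_j$ for each odd $j$;
- *markers* $y_{v,i}$ for each node $v$ and each $i\in[d_{|v|+1}]$;
- a finite set $\Phi_v$ of *fillers* for each node $v$.

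Let $Y$ be the set of decoys, and put $Y_{\ge a}=\{u_j:j\ge a\}$. The *cone* $X_v$ consists of the markers and fillers of $v$ and of its descendants. Put $O_v=X_v\setminus\Phi_v$. Thus $O_v$ is the disjoint union of the markers of $v$ and the cones of its children.

**The languages.** At the root, let $F(\emptyset)=\Phi_\emptyset$. For a child $vw$ of depth $j$, let
$$F(vw)=F(v)\cup\{y_{v,i}:i\in w\}\cup U_j(w)\cup\Phi_{vw},$$
where $U_j(w)=\{u_j\}$ if $j$ is odd and $|w\cap I|\le1$, and $U_j(w)=\emptyset$ otherwise. At most ten non-fillers are added at each step, so we can choose the numbers of fillers to make
$$|F(v)|=t_{|v|+1}\quad\text{for every node }v. \tag{1}$$

For an infinite branch $\beta$, let $K_\beta$ be the union of the sets $F(v)$ along $\beta$. Partition $Y$ into infinite sets $Y_1,Y_2,\dots$, and define
$$\begin{aligned}
\mathcal T&=\{K_\beta:\beta\text{ an infinite branch}\},\\
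\mathcal D&=\{K: K\setminus Y\text{ is finite and }K\supseteq Y_i\text{ for some }i\},\\
\mathcal C&=\{K:K\triangle Y\text{ is finite}\}.
\end{aligned}$$
The collection $\mathcal C$ is countable.

**Proposition A.2.** *In either version, some generator that asks exactly $Q(n)$ queries in the first $n$ rounds makes no errors on $\mathcal T$. In the lit version, it also generates $\mathcal T\cup\mathcal D$.*

*Proof.* The generator starts at the root and queries as fast as its budget allows. At node $v$ it queries all markers of $v$ and obtains $w=\{i:y_{v,i}\in K\}$. If $w$ is a word, it proceeds to $vw$. In each round it outputs an unseen member of $F(v)$ for its current node $v$. At depth $j$ we have $n<t_{j+1}$, so such a member exists by (1). For $K\in\mathcal T$, every output is correct.

If $w$ is not a word, the generator switches permanently to a search starting at $i=1$. It queries the members of $Y_i$ in order, increments $i$ at the first negative answer, and outputs unseen members of the current $Y_i$.

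A language in $\mathcal D$ contains finitely many markers. In the lit version, $\emptyset$ is not a word of odd level, so the switch occurs. Since $Q$ is unbounded, the search settles on some $Y_i\subseteq K$. ∎

**Proposition A.3.** *Let $k\ge-1$ be an integer, and let $R$ be a budget with*
$$R(t_j)\le M_j+k\quad\text{for all large }j. \tag{2}$$

*(a) In the lit version, if $k=-1$, no $R$-generator generates $\mathcal T\cup\mathcal D$.*

*(b) In the lit version, no $R$-generator generates $\mathcal T\cup\mathcal D$ with one lie.*

*(c) In the dark version, no $R$-generator generates $\mathcal T\cup\mathcal C$.*

## A.3. The Adversary

Fix either version, a budget $R$ satisfying (2), an $R$-generator $\mathcal G$, and $\ell\in\{0,1\}$.

### A.3.1. Labellings and positions

At a node $v$, the *current level* is $j=|v|+1$. A string is *open* if it lies in $O_v\cup Y_{\ge j}$. For any branch $\beta$ through $v$, a non-open string lies in $K_\beta$ exactly when it lies in $F(v)$.

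A *labelling* at $v$ gives labels in $\{0,1\}$ to finitely many open strings, including $u_j$ if $j$ is odd. Its *pattern* is
$$\tau=\begin{cases}\emptyset&\text{if $j$ is even},\\ J&\text{if $j$ is odd and $u_j$ has label }1,\\ I\cup J&\text{if $j$ is odd and $u_j$ has label }0.\end{cases}$$
We impose two requirements on labellings.

- Within $O_v$, only markers $y_{v,i}$ with $i\in\tau$ may have label $1$.
- At most one marker $y_{v,i}$ with $i\in\tau$ has label $0$. Such a marker is a *defect*.

The *load* is the number of labelled strings in $O_v$. A child $vw$ is *compatible* if its cone contains no labelled string, $w$ agrees with the labels of the markers of $v$, and, for odd $j$, $U_j(w)$ agrees with the label of $u_j$.

**Lemma A.4** (Compatible children). *A labelling of load $m\le d_j$ has at least $d_j+1-m$ compatible children.*

*Proof.* Let $w^*$ be $\tau$ with the index of the defect, if any, removed. Suppose $r$ markers of $v$ are unlabelled. The *candidates* are $w^*$ and the $r$ sets $w^*\triangle\{i\}$ with $y_{v,i}$ unlabelled. All of them agree with the labelled markers.

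Each candidate arises from $\tau$ by removing at most two elements and adding at most one. So it has size at most $8$, and it meets $J$ when this is required. It has at least two elements of $I$ if $I\subseteq\tau$, and at most one otherwise. Hence it is a word, and for odd $j$ it agrees with the label of $u_j$.

The cones of the children are disjoint and contain $m-(d_j-r)$ labelled strings in total. At least $(r+1)-(m-d_j+r)$ candidates therefore give compatible children. ∎

Given a node $v$ and a labelling, let $P$ consist of $F(v)$ and the strings labelled $1$. Let $N$ consist of the non-open strings outside $F(v)$ and the strings labelled $0$. These sets are disjoint, and their members are *decided*. The adversary is committed to including $P$ in the target and excluding $N$.

A *position* consists of a node, a labelling of load less than $d_j$, and a finite transcript of a run of $\mathcal G$, such that:

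- the examples are distinct and lie in $P$;
- every queried string is decided, and at most $\ell$ answers disagree with $(P,N)$.

The transcript may stop in the middle of a round, but not between a query and its answer. If it contains $q$ queries, the *surplus* is
$$s=q-M_{|v|}-\text{load}.$$
The surplus may be negative. The *initial position* has the root as its node, the empty transcript, and only $u_1$ labelled, with label $1$. Its surplus is $0$.

A position *extends* another if its transcript and node extend the old ones and its sets $P,N$ contain the old ones. An output $z_n$ is *refuted* if $z_n\in N\cup S_n$. It stays refuted in all extensions. The following operations produce extensions.

**Move.** Pass to a compatible child and keep the labels on $Y_{\ge j+1}$. If $j+1$ is odd and $u_{j+1}$ is unlabelled, label it $1$. Compatibility ensures that $P$ and $N$ only grow. A move from load $m$ lowers the surplus by $d_j-m$ and leaves load $0$ and no defect. Whenever another operation brings the load to $d_j$, we move immediately, at no cost.

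**Show.** At the start of a round, present an unseen member of $P$, or present an undecided decoy and label it $1$. The surplus is unchanged.

**Answer.** If the queried string is undecided, label it $1$ if it is a marker $y_{v,i}$ with $i\in\tau$, and $0$ otherwise. Then answer according to $(P,N)$. This creates no defect. A query on an undecided member of $O_v$ raises the load by one and leaves the surplus unchanged. Every other query is *wasted* and raises the surplus by one.

**Reject.** Give label $0$ to an undecided string. For a decoy, this is always allowed and leaves the surplus unchanged. For a member of $O_v$, it is allowed if there is no defect, and it lowers the surplus by one.

**Lemma A.5** (Passing to the limit). *Let $\Pi$ be the set of all positions, or the set of those with surplus at least $k+1$. Suppose $\Pi$ is nonempty and each member has an extension in $\Pi$ with a deeper node and more refuted outputs. Then $\mathcal G$ does not generate $\mathcal T$ with $\ell$ lies.*

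*Proof.* Repeat the following forever. Take such an extension, finish the current round using Answer, and show the least unseen member of $P$, if there is one. All positions obtained lie in $\Pi$, and their nodes define a branch $\beta$.

Every string is eventually non-open. Hence the union of the sets $P$ is $K_\beta$, and every set $N$ is disjoint from $K_\beta$. Each member of $K_\beta$ is eventually shown. We obtain a run on an enumeration of $K_\beta$ with at most $\ell$ false answers and infinitely many errors. ∎

### A.3.2. Forcing errors

Let $E$ be the finite set of members of $P$ that occur in the transcript as examples or queries. A position is *responsive* if the following holds for every sufficiently large $a$: using only unseen examples from $E\cup Y_{\ge a}$, the transcript can be continued, with no intervening query, to a point where $\mathcal G$ is about to ask one.

To *prompt* a query is to follow such a continuation, with $a$ larger than $j+1$ and than every index of a labelled decoy. Prompting changes neither the node, the pattern, the labels in $O_v$, nor the surplus.

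**Lemma A.6** (Advancing). *If every extension of a position is responsive, then the position has an extension that is one level deeper, has load $0$, and has no smaller surplus.*

*Proof.* Prompt and answer queries until a move occurs or $d_j$ queries have been answered. In the first case the surplus has not fallen. In the second case, move now. Both $q$ and $M_{|v|}$ have then grown by $d_j$, and the load is $0$. ∎

**Lemma A.7** (Running out of strings). *A position with no defect and surplus at least $k+1$ has an extension, with no defect and no smaller surplus, whose transcript ends with a new output that is refuted or undecided.*

*Proof.* Use Answer for all queries. If a new round begins immediately, show an undecided decoy. In every later round, show the previous output. This is possible as long as each new output $z_n$ lies in $P\setminus S_n$, and we are done when one does not.

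Suppose the process never stops. Then $|P|\ge n+1$ at the end of every subsequent round $n$. Apart from the first example, a decoy receives label $1$ only when a move makes its level current. So $|P|$ is bounded while the node stays fixed, and the depth must tend to infinity. Eventually the only open decoy that can have label $1$ is that of the current level.

Consider the end of round $t_i$ for a large even $i$. By (2),
$$M_{|v|}\le q-s\le M_i+k-(k+1)<M_i,$$
so $|v|\le i-1$.

If $|v|=i-1$, the current level is even, so no open string has label $1$. Then $|P|=t_i$ by (1). If $|v|\le i-2$, at most seven markers and one decoy have label $1$, so $|P|\le t_{i-1}+8<t_i$. Both cases contradict $|P|\ge t_i+1$. ∎

**Lemma A.8** (One more error). *Suppose a position has surplus at least $k+1$ and all its extensions are responsive. Then it has an extension with surplus at least $k+1$ and more refuted outputs.*

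*Proof.* **Step 1 (A spare query pays for an error).** Apply Lemma A.6, which removes any defect, and then Lemma A.7. Let $z$ be the resulting output. If $z$ is refuted, we are done. If $z$ is an undecided decoy, or the surplus is at least $k+2$, reject $z$.

This proves the lemma for starting surplus at least $k+2$. In the remaining case $z$ is an undecided member of $O_v$. It suffices either to refute $z$ with surplus at least $k+1$, or to reach surplus at least $k+2$.

**Step 2 (Two children).** Prompt and answer queries until the load is $d_j-1$, stopping early in two cases.

- If a query is wasted, the surplus reaches at least $k+2$.
- If $z$ is queried, answer no and label it $0$. This creates at most one defect, preserves the surplus, and refutes $z$.

Otherwise each query raises the load. We reach load $d_j-1$ with no defect, with $z$ undecided, and with surplus $s\ge k+1$.

Prompt another query $x$, but do not yet answer it. Apply Lemma A.4 to the labelling with $z$ additionally labelled $0$. This gives a compatible child $A$ such that moving to $A$ refutes $z$. The actual labelling has at least two compatible children, so choose one, $B$, different from $A$.

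**Step 3 (Two queries).** If $x\notin O_A$, move to $A$ and answer $x$. The move costs one and the query is wasted. So $z$ is refuted and the surplus is $s$.

If $x\in O_A$, answer no. The resulting transcript belongs to two extensions:

- $\pi_A$, obtained by moving to $A$ and labelling $x$ with $0$. Here $z$ is refuted and the surplus is $s-1$.
- $\pi_B$, obtained by moving to $B$. Here $x\in N$ and the surplus is $s$.

These positions have the same set $E$ and the same labels on decoys. Hence one continuation prompts a query $x'$ in both.

If $x'\notin O_A$, it is wasted in $\pi_A$, and answering it there restores surplus $s$ with $z$ refuted. If $x'\in O_A$, it is wasted in $\pi_B$, and answering it there gives surplus $s+1\ge k+2$. ∎

## A.4. Proof of Proposition A.3

### A.4.1. The lit version

**Lemma A.9.** *If $\mathcal G$ generates $\mathcal D$ with $\ell$ lies, then every position is responsive.*

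*Proof.* Fix a position and any $a$ for which all of $Y_{\ge a}$ is undecided. For every language between $E$ and $E\cup Y_{\ge a}$, the transcript has at most $\ell$ false answers.

Suppose no continuation by unseen examples from $E\cup Y_{\ge a}$ leads to a query. Let $Z_0,Z_1,\dots$ be those sets $Y_i$ that are contained in $Y_{\ge a}$. Present the unseen members of $E$. Then, at stage $i=1,2,\dots$, present the $i$-th member of $Z_0$, followed by the members of $Z_i$ in order until $\mathcal G$ outputs an unseen member of $Z_i$.

Each stage ends, since otherwise we enumerate a language in $\mathcal D$ on which $\mathcal G$ errs forever. The output that ends a stage is never presented. All stages together thus enumerate a language that contains $Z_0$, belongs to $\mathcal D$, and causes infinitely many errors. This is a contradiction. ∎

Suppose $\mathcal G$ generates $\mathcal T\cup\mathcal D$ with $\ell$ lies. Lemmas A.9, A.8, A.6 and A.5 together show that
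$$\text{no position has surplus at least }k+1. \tag{3}$$

*Proof of (a).* Take $\ell=0$ and $k=-1$. The initial position has surplus $0$, contradicting (3). ∎

*Proof of (b).* Take $\ell=1$ and assume without loss of generality that $k\ge0$. By (3), among positions with no false answer there is one of maximum surplus $s$, and $s\ge0$. Our operations introduce no false answers. By Lemma A.6, we may therefore assume that this position has load $0$ and an odd current level $j>k$. Let $v$ be its node.

Prompt and answer $d_j+k+1$ queries. By maximality, none is wasted. The first $d_j$ queries produce a labelling $\lambda$ of load $d_j$ at $v$ and cause a move to a child $A$. The other $k+1$ queries lie in $O_A$. They cause no move because $d_{j+1}>k+1$, and they are all answered no because $j+1$ is even.

We now replace $A$ at the cost of one lie. Suppose $\lambda$ leaves $r$ markers of $v$ unlabelled. It then labels exactly $r$ strings in the cones of the children. Take the $r+1$ candidates from the proof of Lemma A.4. Each has at most one element above $7$. Since $d_j\ge12$, each can be enlarged by one index above $7$ in at least four ways, and each enlarged set arises at most twice.

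This gives at least $2(r+1)\ge r+2$ words. Each agrees with the label of $u_j$, includes the indices of all markers labelled $1$, and includes the index of at most one marker labelled $0$. One of these words gives a child $B\ne A$ whose cone has no string labelled by $\lambda$.

Keep the transcript and the labels on open decoys, but use the node $B$ with load $0$. We check that this is a position.

- Everything decided at the start of level $j$ keeps its status.
- No query was wasted, so each subsequent example was a member of the starting set $P$, a marker labelled $1$ by $\lambda$, or a decoy labelled $1$. All these examples remain in $P$.
- No string queried since then lies in $X_B$, and none was queried twice. Hence at most one answer is false, namely that for the one marker labelled $0$.

The load has dropped from $k+1$ to $0$ at the same depth. The surplus is thus $s+k+1\ge k+1$, contradicting (3). ∎

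### A.4.2. The dark version

*Proof of (c).* Take $\ell=0$ and suppose $\mathcal G$ generates $\mathcal T\cup\mathcal C$. A move is always available, so Lemma A.5, applied to all positions, gives a position $\pi_0$ none of whose extensions has more refuted outputs. Since undecided decoys can always be rejected,
$$\text{in no extension of $\pi_0$ is an output an undecided decoy.} \tag{4}$$
Let $\pi$ be any extension of $\pi_0$, and let $a$ be so large that all of $Y_{\ge a}$ is undecided in $\pi$.

**Step 1 ($\pi$ is responsive).** Show the unseen members of $E$, and then $Y_{\ge a}$ in increasing order. If $\mathcal G$ never queries, this is a truthful run on $E\cup Y_{\ge a}\in\mathcal C$. So $\mathcal G$ eventually outputs an unseen member of $Y_{\ge a}$. That decoy is undecided, contrary to (4).

**Step 2 ($\pi$ has an extension of larger surplus).** Let $s$ be the surplus of $\pi$. Use Answer for all queries. In each round, show an unseen member of the current set $E$ if there is one, and otherwise the first unseen member of $Y_{\ge a}$. Stop if a query is wasted, since the surplus has then increased.

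Suppose this never happens. Then no further decoy is labelled $0$, so no member of $Y_{\ge a}$ enters $N$ and the process is well defined. Since $J=\emptyset$, only finitely many levels have a nonempty pattern. Hence only finitely many queries are answered yes.

The examples therefore enumerate a language $K$ consisting of $Y_{\ge a}$ and finitely many other strings, so $K\in\mathcal C$. All answers are truthful for $K$, because strings answered yes are eventually shown and strings answered no never are.

For large $i$, the output in round $t_i$ is thus an unseen decoy $u_b\in Y_{\ge a}$. Decoys are shown in increasing order in all but finitely many rounds, so
$$b\ge t_i-O(1)\ge10i-O(1).$$
At that time, (2) gives $M_{|v|}\le M_i+k-s$, so $|v|\le i+O(1)$. For large $i$ we get $b>|v|+1$. The decoy $u_b$ has not been shown or queried, and its level has not been reached. It is undecided, contrary to (4).

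**Step 3 (Conclusion).** Iterating Step 2 gives an extension of $\pi_0$ with surplus at least $k+1$. By Step 1 and Lemma A.8, a further extension has more refuted outputs. This contradicts the choice of $\pi_0$. ∎

## A.5. Proofs of the Results in Section 3

*Proof of Theorem 3.1.* Suppose $R(n)\ge Q(n)$ for all $n\ge n_0$. An $R$-generator can ask nothing before round $n_0$, then replay a given $Q$-generator on the examples so far, and follow it from then on.

Otherwise $\Gamma=\{n:R(n)<Q(n)\}$ is infinite. Use this set in the lit construction. Then $\mathcal T\cup\mathcal D\in\mathrm{Gen}(Q)\setminus\mathrm{Gen}(R)$ by Propositions A.2 and A.3(a). ∎

*Proof of Theorems 3.2 and 3.3.* In both theorems, statement 1 implies statement 2 by Proposition A.1. Statement 2 implies statement 3; for unions, note that each collection consisting of a single language is in $\mathrm{Gen}(Q)$.

If statement 1 fails, then $\Gamma=\{n:R(n)\le Q(n)+k\}$ is infinite for some $k\ge0$. With this set, Propositions A.2 and A.3(c) refute statement 3 of Theorem 3.2. Propositions A.2 and A.3(b) refute statement 3 of Theorem 3.3. ∎

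*Proof of Corollary 3.4.* Take $Q(n)=n$ and $\Gamma=\mathbb N$. Let $\mathcal L_1$ be the lit collection $\mathcal T\cup\mathcal D$, and let $\mathcal L_2$ be the dark collection $\mathcal T$. The generators of Proposition A.2 ask exactly one query per round. The construction does not depend on $k$, so Proposition A.3 gives all three claims. ∎

*Proof of Corollary 3.5.* The collections contained in countable unions of members of $\mathfrak F$ are closed under finite unions. Countable collections are generable without queries (Kleinberg & Mullainathan, 2024). So Corollary 3.4 and Theorem 3.2 with $R=Q$ show that the classes in question are not closed under finite unions. ∎

*Proof of Corollary 3.6.* Use $\mathcal L_2\cup\mathcal C$ from Corollary 3.4. Run the generator of Proposition A.2 until a mistake is reported. If none is reported, it succeeds. Otherwise the target lies in $\mathcal C$, because that generator never errs on $\mathcal L_2$. From then on, output in round $n$ an unseen member of $Y_{\ge n}$. This is correct for all large $n$. ∎
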